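# ONLINE CONVEX OPTIMIZATION WITH MANY WARM STARTS: MATCHING REGRET BOUNDS FOR EVERY LIBRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retrieval system can give an online learner its whole library of stored parameters. We ask which property of that library determines regret when the offline optimum is near one of its entries. For strongly convex Lipschitz losses, we determine the minimax regret up to universal constants for every library, distance, horizon, and dimension. The governing quantity is the logarithm of the size of the largest separated subset that embeds in the real line with bounded distortion. Any number of equidistant warm starts therefore costs constant regret, and so do $2^d$ random warm starts in dimension $d$. A deterministic algorithm attains the rate, up to an additive constant, without knowing the distance. It uses one gradient per round and polynomial time for finite libraries. We also characterize all regret bounds that depend on the location of the optimum. Up to additive and multiplicative constants, such a bound is attainable exactly when it satisfies Kraft's inequality on every line-like subset.

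## 1 INTRODUCTION

Warm starts are usually selected from a collection, such as the checkpoints of earlier tasks. Selection can fail even when the collection contains an excellent parameter. The learner could instead keep the whole collection and let the losses identify the useful entry.

Anonymous (2026) measures the quality of one warm start by its distance to the offline optimum. We consider a library $\mathcal H$ of feasible parameters and its realized distance

$$\varepsilon=\operatorname{dist}(w^\star,\mathcal H),$$

where $w^\star$ minimizes the sum of the $n$ losses. What does it cost not to know which entry is the close one?

For general convex $L$-Lipschitz losses, the answer is $\Theta(L\sqrt n\,(\operatorname{diam}\mathcal H+\varepsilon))$, so only the diameter matters (Section B.4). With $\mu$-strong convexity, there are two standard guarantees at $\varepsilon=0$. Aggregating $K$ entries costs $O((L^2/\mu)\ln K)$, and ignoring them costs $O((L^2/\mu)\ln n)$.

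Neither bound identifies the cost. Consider two libraries on the same orthogonal axes,

$$\{Re_1,\dots,Re_K\}\qquad\text{and}\qquad\{8^{-1}Re_1,\dots,8^{-K}Re_K\},\qquad R=\frac{L}{4\mu}.$$

For large $n$, the second has minimax regret $\Theta((L^2/\mu)\ln K)$. The first has minimax regret $\Theta(L^2/\mu)$ for all $K\ge2$ and all $n$, although each of its pairwise distances is larger. Covering numbers thus rank these libraries in the wrong order.

The explanation is that curvature acts in every direction, while a bounded gradient can supply substantial noise in only a few. A choice among many candidates at one scale is no harder than a choice between two. Regret accumulates only through nested choices at different scales.

**Contributions.**

- **Minimax regret for every library.** We count the points in the largest binary hierarchy inside $\mathcal H$. This count gives matching upper and lower bounds with no dependence on dimension.
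- **Adaptation without the distance.** One algorithm is within a constant factor of the known-distance benchmark at every $\varepsilon$, provided $\operatorname{diam}\mathcal H\ge L/(\mu\sqrt n)$.
- **All attainable regret profiles.** Kraft's inequality on line-like subsets is necessary and sufficient, up to constants, for a regret bound that depends on the optimizer.

## 2 Related Works

**Warm starts with predictions.** For one warm start and strongly convex losses, Anonymous (2026, Thm. 8) proves regret $\mu\varepsilon^2/2+O((L^2/\mu)\ln n)$. Proposition 9 of that paper selects among $K$ sources over $T$ tasks with overhead $nLD\sqrt{2T\ln K}$, where $D$ is the domain diameter. We select within a task and use the geometry of the candidates. Our lower bounds borrow that paper's device of fixing the optimizer with final anchoring losses. Dinitz et al. (2022) and Srinivas & Blum (2024) study multiple predictions for the running time of offline solvers. Bhaskara et al. (2020) study multiple gradient hints.

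**Curved losses and aggregation.** Logarithmic regret and its worst-case optimality are classical (Hazan et al., 2007; Abernethy et al., 2008), as is regret proportional to code length under a prior (Vovk, 1990). Our master uses the surrogate-loss aggregation of van Erven & Koolen (2016), with a strongly convex surrogate as in Wang et al. (2019). Passing weight between experts follows Herbster & Warmuth (1998). The new component is a retrieval rule whose guarantee can be much smaller than the code length of the library.

**Complexity of comparator sets.** Offset sequential complexities control minimax and adaptive regret in great generality (Rakhlin & Sridharan, 2014; Foster et al., 2015), but they leave a supremum over stochastic processes to be evaluated. Koolen (2013) studies attainable regret vectors for experts. The closest explicit geometric result is due to Mourtada (2023), who characterizes Gaussian log-loss regret for arbitrary sets of means through covering numbers and local Gaussian widths. Gaussian noise acts in all directions, so $K$ widely separated points cost about $\ln K$ in that model.

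**Metric Ramsey theory.** Our hierarchies are a rooted variant of binary hierarchically well-separated trees. Bartal et al. (2005) study these as the opposite extreme to equilateral spaces, in a dichotomy that arose from lower bounds in competitive analysis. Proposition 1 is a weighted relative of their subset-extraction results. To our knowledge, these trees have not previously been used to characterize regret.

## 3 One-Task Setup

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $D$. In round $i\le n$, the learner plays $w_i\in\mathcal K$ and receives $g_i\in\partial\ell_i(w_i)$ with $\|g_i\|\le L$. Each loss is $\mu$-strongly convex and $L$-Lipschitz on $\mathcal K$. The learner knows $n,L,\mu$. Write

$$r_n(u)=\sum_{i=1}^n\big(\ell_i(w_i)-\ell_i(u)\big),\qquad r_n=r_n(w^\star),\qquad \delta=\frac{L}{\mu\sqrt n},$$

where $w^\star$ is the unique offline optimizer. A library is a nonempty set $\mathcal H\subseteq\mathcal K$, supplied before the task. Actions need not belong to it.

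Our upper bounds are deterministic and hold on every sequence. Our lower bounds use oblivious sequences and apply to randomized learners that observe entire losses. They assume $L\ge2\mu D$, which leaves part of the gradient budget available for noise.

**Definition 1 (Trees).** Fix $\sigma>0$. A *$\sigma$-tree* is a finite set with a root and a span, formed recursively.

1. A single point is a $\sigma$-tree, with itself as root and span zero.
2. Let $A',A''$ be $\sigma$-trees with roots $a',a''$, and put $s=\|a'-a''\|$. If $s\ge\sigma$ and both spans are at most $s/8$, then $A'\cup A''$ is a $\sigma$-tree with root $a'$, span $s$, and children $A',A''$.

For bounded weights $\pi:\mathcal H\to(0,\infty)$, write $\pi(A)=\sum_{h\in A}\pi(h)$ and define

$$N_\sigma(\mathcal H)=\max_A|A|,\qquad M_\sigma(\pi)=\sup_A\pi(A),$$

where $A$ ranges over the $\sigma$-trees in $\mathcal H$. We call $N_\sigma$ the *tree number*.

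A tree with at least three points has two nonzero distances differing by a factor of at least eight. The first library in the introduction therefore has $N_\delta\le2$. The second is itself a $\delta$-tree when $n\ge64^K$, as one sees by joining its points in decreasing order of index.

## 4 Known-Distance Benchmark

Ordinary aggregation charges an entry $h$ the amount $\ln(\pi(\mathcal H)/\pi(h))$. Our first result replaces the total weight by the weight of the heaviest tree.

**Theorem 1 (Repeated retrieval).** *For every $\mathcal H$, $\pi$, and $\sigma\ge\delta$, there is a deterministic algorithm such that, for all $h\in\mathcal H$ and $u\in\mathcal K$ with $\|u-h\|\le\sigma$,*

$$r_n(u)\le\frac{L^2}{\mu}\Big(100+150\ln\frac{M_\sigma(\pi)}{\pi(h)}+9\ln\frac{\sigma}{\delta}\Big).$$

*For finite $\mathcal H$, it uses $\operatorname{poly}(|\mathcal H|,n,d)$ arithmetic operations and projections.*

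*Proof idea.* Suppose a ball containing $h$ is known. Retrieve a suitable center $p$, guess the scale $\lambda$ of $\|h-p\|$, and run online gradient descent (OGD) from $p$ for order $L^2/(\mu\lambda)^2$ rounds. This costs $O(L^2/\mu)$.

Now examine the minimizer of the surrogate losses from that run. If it is close to $h$, it identifies a smaller ball, and the direction of $h$ never has to be guessed. If it is far away, strong convexity makes the run's regret against $u$ negative, which pays for another attempt.

We choose $p$ so that each successful attempt at least halves the weight of the heaviest remaining tree. The costs of guessing the scales then telescope. A master algorithm tracks all guesses.

For the converse, call $\rho:\mathcal K\to[0,\infty]$ *attainable* if some algorithm satisfies $\mathbb E[r_n]\le(L^2/\mu)\rho(w^\star)$ on every fixed loss sequence.

**Theorem 2 (Lower bound on every tree).** *Assume $L\ge2\mu D$. If $\rho$ is attainable, then every $\delta$-tree $A\subseteq\mathcal K$ satisfies*

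$$\sum_{u\in A}e^{-800\rho(u)}\le e^2 .$$

*Proof idea.* The adversary descends the tree using blocks of random signs. At each node, the noise points along the line joining the conditional means of the two children. Entering a child of probability $2^{-k}$ requires $k$ consecutive positive blocks, and this choice contributes expected regret of order $k2^{-k}L^2/\mu$. Separation of scales keeps the curvature cost of later choices small. Anchoring losses make the selected leaf the exact optimizer.

Let $\mathfrak R^\star(\mathcal H,\varepsilon)$ be the minimax expected regret when the learner is told that $\operatorname{dist}(w^\star,\mathcal H)\le\varepsilon$. We write $\asymp$ for equality up to universal constant factors.

**Theorem 3 (Minimax regret of a library).** *Assume $L\ge2\mu D$. For every compact library and every $\varepsilon\in[0,D]$,*

$$\mathfrak R^\star(\mathcal H,\varepsilon)\asymp\frac{L^2}{\mu}\left[\ln N_{\max\{\delta,\varepsilon\}}(\mathcal H)+\ln\Big(1+\frac\varepsilon\delta\Big)+\min\Big\{1,\frac{\operatorname{diam}\mathcal H}{\delta}\Big\}\right].$$

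The first term pays for locating an entry to the relevant accuracy. The second pays for moving from that entry to the optimum. The third covers libraries whose diameter is below that accuracy. When $\mathcal H=\mathcal K$ and $D\asymp L/\mu$, the formula gives the classical logarithmic rate.

## 5 Unknown Distance

The algorithm above uses the distance only through $\sigma$. Aggregating over dyadic values of $\sigma$ adds a cost of the same order as its last term, plus a constant.

**Theorem 4 (Adaptation to the realized distance).** *For every compact library, a deterministic algorithm that does not receive $\varepsilon=\operatorname{dist}(w^\star,\mathcal H)$ satisfies*

$$r_n\le\frac{L^2}{\mu}\Big(112+150\ln N_{\max\{\delta,\varepsilon\}}(\mathcal H)+13\ln\Big(1+\frac\varepsilon\delta\Big)\Big).$$

*For finite libraries, it runs in polynomial time given projections onto $\mathcal K$.*

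If $\operatorname{diam}\mathcal H\ge\delta$, the bracket in Theorem 3 is at least one. The algorithm then matches that benchmark within one constant at every distance, including zero. In contrast, uniform adaptation is impossible for one warm start and general convex losses (Anonymous, 2026, Thm. 6).

## 6 Unequal Trust and Line-Like Subsets

Retrieval scores may justify asking for less regret at some parameters than at others. Theorems 1 and 2 decide which requests can be met, and the answer can be stated without trees.

Call a finite set $E$ *line-like* if its points are pairwise at least $\delta$ apart and some $f:E\to\mathbb R$ satisfies

$$\|u-v\|\le|f(u)-f(v)|\le3\|u-v\|\qquad(u,v\in E).$$

The map need not be linear. Every $\delta$-tree is line-like (Lemma 1). Conversely, a set with bounded local covering numbers contains a heavy tree.

**Proposition 1 (Extracting a tree).** *Let $E$ be finite and $\sigma$-separated, and let $\kappa\ge2$. Suppose its intersection with any ball of radius $R$ splits into at most $\kappa$ sets of diameter at most $R/2000$. With $\gamma=1+\log_2(12\kappa)$, every $\pi:E\to(0,\infty)$ satisfies*

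$$\sum_{u\in E}\pi(u)^\gamma\le2\kappa\,M_\sigma(\pi)^\gamma .$$

Line-like sets admit $\kappa=12000$, by dividing an interval of length $6R$ into equal parts. Taking unit weights gives

$$1+\ln N_\delta(\mathcal H)\asymp1+\ln\max\{|E|:E\subseteq\mathcal H\text{ is line-like}\}.$$

**Theorem 5 (Kraft characterization).** *Assume $L\ge2\mu D$. There is a universal $C$ such that the following hold for every $\rho:\mathcal K\to[0,\infty]$.*

1. *If $\sum_{u\in E}e^{-\rho(u)}\le1$ for every line-like $E\subseteq\mathcal K$, then $C(1+\rho)$ is attainable.*
2. *If $\rho$ is attainable, then $\sum_{u\in E}e^{-C(1+\rho(u))}\le1$ for every line-like $E\subseteq\mathcal K$.*

A prior must divide one unit of mass among all candidates. Here that constraint applies separately to each line-like subset, and the total mass can be arbitrarily large.

## 7 Extensions: Random Libraries and Repeated Tasks

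Let $P_\delta(\mathcal H)$ be the largest size of a $\delta$-separated subset of $\mathcal H$. The volume bound on covering numbers allows $\kappa=8001^d$ in Proposition 1. Hence, for a universal $c>0$,

$$\frac{c\ln P_\delta(\mathcal H)}{d}-1\le\ln N_\delta(\mathcal H)\le\ln P_\delta(\mathcal H).\tag{1}$$

Trees attain the upper end in any dimension. Random libraries lie at the lower end.

**Corollary 1 (Random libraries).** *Let $\mathcal K$ be a ball of radius $L/(4\mu)$, and let $\mathcal H$ consist of $K\ge2$ independent uniform points in it. With probability at least $0.98$,*

$$\mathfrak R^\star(\mathcal H,0)\asymp\frac{L^2}{\mu}\Big(1+\min\Big\{\frac{\ln K}{d},\ \ln n\Big\}\Big).$$

The losses may be chosen after the library is drawn. Even so, exponentially many entries cost only constant regret.

**Repeated tasks.** Suppose a learner stores an initial parameter and the optimizer of every completed task. Theorem 4 applies to each new task with this growing library. Its distance term then involves the stored parameter that is nearest in hindsight. The learner thus competes with perfect retrieval without task descriptors, at an additional cost of $O((L^2/\mu)(1+\ln N_\delta(\mathcal H)))$ per task.

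## 8 Limitations and Conclusion

The algorithms require $n,L,\mu$, and the lower bounds require $L\ge2\mu D$. The constants are large, especially in the run lengths, and we make no empirical claims. Theorem 5 allows additive slack of order $L^2/\mu$, so it does not resolve smaller consistency budgets. Sharp constants and non-Euclidean analogues remain open.

Within this model, the cost of a library is determined by its pairwise distances. Beyond a constant, that cost is the logarithm of the size of its largest line-like subset.

## AI USE STATEMENT

An AI model produced the results and the text. The proofs have not been formally verified or independently reviewed.

## A Notation and Reusable Proof Tools

Multiply parameters by $\mu/L$ and losses by $\mu/L^2$. We may then assume $L=\mu=1$ and $\delta=n^{-1/2}$. Along a segment, the slope of a loss increases at rate at least one and stays in $[-1,1]$, so $D\le2$. The lower bounds assume $D\le1/2$. Balls are closed, and $c,C$ denote positive universal constants.

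We use three standard facts.

1. For $z\ge-1/2$, we have $e^{z-z^2}\le1+z$.
2. A sum of $m$ independent uniform signs has expected absolute value at least $\sqrt{m/2}$ (Khintchine's inequality).
3. OGD started within distance $q$ of the optimizer, with step $q/\sqrt n$, has regret at most $q\sqrt n$ (Anonymous, 2026, Thm. 2).

**Lemma 1 (Geometry of trees).** *Let $A$ be a $\sigma$-tree with root $a$ and span $s$.*

*(a) $A\subseteq B(a,8s/7)$ and $s\le\operatorname{diam}A$. Points in the convex hulls of different children are at distance between $5s/7$ and $9s/7$. In particular, the children are disjoint.*

*(b) $|A|\le\max\{1,2(s/\sigma)^{1/3}\}$.*

*(c) $A$ is $\sigma$-separated and embeds in $\mathbb R$ with distortion at most $3$.*

*Proof.* By induction, each child lies within $s/7$ of its root. The two roots are at distance $s$, which gives (a). A path contains at most $1+\log_8(s/\sigma)$ internal nodes, which gives (b).

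If $0<s<8\sigma$, both children are singletons at distance $s\ge\sigma$. If $s\ge8\sigma$, the children are at least $5s/7\ge\sigma$ apart. Separation follows by induction.

Define $f:A\to[0,8s/7]$ recursively, with value zero on a singleton. Keep the map of the first child and add $s$ to the map of the second. Images of points in different children are then between $6s/7$ and $8s/7$ apart. By (a) and induction, every ratio $|f(u)-f(v)|/\|u-v\|$ lies in $[2/3,8/5]$. The map $3f/2$ proves (c). □

The next lemma supplies the retrieval rule. Fix $\mathcal H,\pi,\sigma$. Let $M(V)$ be the supremum of $\pi(A)$ over $\sigma$-trees $A\subseteq\mathcal H\cap V$, which is finite by Lemma 1(b). Empty suprema are zero. Put $\lambda_j=1000\cdot2^j\sigma$ for $j\ge0$.

**Lemma 2 (A center for retrieval).** *Suppose $B(x,R)$ meets $\mathcal H$, and let $m=M(B(x,2R))$. There is $p\in\mathcal H$ such that the quantities*

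$$S_j=\{v\in\mathcal H\cap B(x,R):\lambda_j/2<\|v-p\|\le\lambda_j\},\qquad m_j=\sup_{v\in S_j}M\big(B(v,\lambda_j/100)\big)$$

*satisfy $m_j\le m/2$ for every $j\ge1$, and $\sum_{j\ge1}m_j\le6m$.*

*Proof.* Call a tree in $\mathcal H\cap B(x,2R)$ *large* if its weight exceeds $m/2$. Large trees exist, and every span is either zero or at least $\sigma$. We can therefore choose a large tree $A_0$ whose span is at most twice that of every large tree. Let $p$ be its root.

If $v\in S_j$, then $\lambda_j<2\|v-p\|\le6R$, so $B(v,\lambda_j/100)\subseteq B(x,2R)$. Any tree $A$ in this small ball has span at most $0.02\lambda_j$. Its points are between $0.49\lambda_j$ and $1.01\lambda_j$ from $p$.

If $A$ were large, $A_0$ would have span at most $0.04\lambda_j<0.49\lambda_j/8$. Since $0.49\lambda_j\ge\sigma$, the union $A\cup A_0$ would be a tree in $B(x,2R)$ of weight greater than $m$. This contradiction proves $m_j\le m/2$.

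Only finitely many $S_j$ are nonempty. Fix a residue class modulo six. For each nonempty $S_j$ in that class, choose any tree $A_j$ in one of the balls defining $m_j$. Join these trees in increasing order of $j$.

Each join is valid. The union preceding $A_j$ lies within $1.01\lambda_j/64<0.016\lambda_j$ of $p$. Its span is thus at most $0.032\lambda_j$, and its root is at least $0.47\lambda_j$ from the root of $A_j$. It follows that $\sum_j\pi(A_j)\le m$. Take suprema and add the six classes. □

## B Proofs and Additional Results

### B.1 Repeated Retrieval

*Proof of Theorem 1.* After observing $g_i$, define

$$q_i(v)=\langle g_i,v-w_i\rangle+\tfrac12\|v-w_i\|^2 .$$

Strong convexity gives $r_n(u)\le-\sum_iq_i(u)$. Also, $\|\nabla q_i\|\le3$ on $\mathcal K$.

**Step 1: Define the algorithm.** A *run* $(p,j)$ starts at $p$ and performs projected gradient descent on the surrogates $q_i$. In its $t$th round it uses step size $1/(t+\lambda_j^{-2})$. For $j\ge1$, it finishes after $n_j=\lceil10^8/\lambda_j^2\rceil$ rounds. For $j=0$, it never finishes. The end of the task interrupts all unfinished runs.

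A *retrieval* takes a ball $B(x,R)$ and a weight $\omega$. If the ball misses $\mathcal H$, the weight is discarded. Otherwise, take $p,m,m_j$ from Lemma 2. Start $(p,0)$ with weight $\omega/2$, and start each $(p,j)$ with $j\ge1$ and $m_j>0$ with weight $\omega m_j/(12m)$. These weights sum to at most $\omega$.

The algorithm begins with a retrieval of weight one from a ball containing $\mathcal K$. In each round it plays the weighted mean $w_i$ of the current iterates. It then multiplies the weight of a run with iterate $v$ by $e^{-q_i(v)/4}$.

When $(p,j)$ finishes, let $x$ minimize the sum of its surrogates over $\mathcal K$. Half of its weight starts a fresh run $(p,j)$. The other half goes to a retrieval from $B(x,\lambda_j/300)$.

**Step 2: Compare with a chain of runs.** For $z=\langle g_i,w_i-v\rangle/4$, we have $|z|\le1/2$ and $z^2\le\|w_i-v\|^2/8$. Hence

$$e^{-q_i(v)/4}\le e^{z-z^2}\le1+\tfrac14\langle g_i,w_i-v\rangle .$$

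The linear term has weighted mean zero, so the total weight never exceeds one.

Consider a chain of successive runs covering the task. Let $v_i$ be its iterates and $P$ the product of the weight fractions along it. Its final weight is $P\exp(-\sum_iq_i(v_i)/4)\le1$. Therefore

$$r_n(u)\le4\ln\frac1P+\sum_{i=1}^n\big(q_i(v_i)-q_i(u)\big).\tag{2}$$

This holds for all chains simultaneously, so we may choose one in hindsight.

**Step 3: Bound one run.** Index the rounds of a run by $t$ and put $\tau=\lambda_j^{-2}$. Nonexpansiveness of projection and strong convexity give, for $v\in\mathcal K$,

$$q_t(v_t)-q_t(v)\le\frac{t+\tau-1}{2}\|v_t-v\|^2-\frac{t+\tau}{2}\|v_{t+1}-v\|^2+\frac{9}{2(t+\tau)} .$$

Over the first $b$ rounds, the excess surrogate loss is thus at most

$$\frac{\|p-v\|^2}{2\lambda_j^2}+\frac92\ln(1+b\lambda_j^2).\tag{3}$$

Suppose $\|p-v\|\le1.01\lambda_j$. A run with $j\ge1$ is created only if $\lambda_j<2D\le4$. In that case $b\lambda_j^2\le10^8+16$, and (3) is at most $84$. For $j=0$, we have $b\lambda_0^2\le10^6\sigma^2/\delta^2$, and (3) is at most $84+9\ln(\sigma/\delta)$.

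**Step 4: Choose the chain.** Fix $h,u$ as in the theorem. At a retrieval whose ball contains $h$, follow the least $j\ge0$ with $\|h-p\|\le\lambda_j$. If $j\ge1$, then $h\in S_j$ and $m_j\ge\pi(h)$, so this run exists. Since $\|p-u\|\le1.001\lambda_j$, Step 3 applies with $v=u$.

Call a finished run a *miss* if $\|x-h\|>\lambda_j/300$. After a miss, follow the restart. After any other finished run, follow the new retrieval, whose ball again contains $h$.

On a miss, $\sigma\le\lambda_j/2000$ implies $\|x-u\|>\lambda_j/400$. Let $v$ be the point of the segment $[u,x]$ at distance $\lambda_j/400$ from $u$. The sum $Q$ of the run's surrogates has Hessian $n_jI$ and is nondecreasing along the segment from $x$ to $u$. Consequently,

$$Q(u)-Q(v)\ge\frac{n_j}{2}\Big(\frac{\lambda_j}{400}\Big)^2\ge312 .$$

Also $\|p-v\|\le1.01\lambda_j$. By Step 3, the excess of a miss against $u$ is at most $84-312<-4\ln2$.

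**Step 5: Telescope.** Suppose the chain has $G$ retrievals and $X$ misses. Let $m^{(1)}=M_\sigma(\pi),\dots,m^{(G)}$ be the values of $m$ at its retrievals. Each is at least $\pi(h)$.

If a finished run is not a miss, then $B(x,2\lambda_j/300)\subseteq B(h,\lambda_j/100)$. The next retrieval therefore has $m^{(k+1)}\le m_j\le m^{(k)}/2$. Writing $\Lambda=\ln(M_\sigma(\pi)/\pi(h))$, we obtain $G\le1+\Lambda/\ln2$.

Set $m^{(G+1)}=\pi(h)$. The fraction followed at retrieval $k$ is at least $m^{(k+1)}/(12m^{(k)})$. This includes the choice $j=0$, which can occur only at the last retrieval. Each finished run contributes a further factor $1/2$, so

$$P\ge2^{-X}\,24^{-G}e^{-\Lambda}.$$

At most $G$ runs are not misses, and at most one has $j=0$. In (2), the negative excess of each miss cancels its charge of $4\ln2$. Hence

$$r_n(u)\le4\Lambda+(84+4\ln24)G+9\ln\frac\sigma\delta\le100+150\Lambda+9\ln\frac\sigma\delta .$$

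**Step 6: Bound the computation.** For finite $V\subseteq\mathcal H$, let $T(a,s)$ be the largest weight of a tree in $V$ with root $a$ and span at most $s$. Definition 1 and disjointness of children give

$$T(a,s)=\max\Big\{\pi(a),\ \max_{b\in V:\ \sigma\le\|a-b\|\le s}\Big[T\Big(a,\frac{\|a-b\|}8\Big)+T\Big(b,\frac{\|a-b\|}8\Big)\Big]\Big\}.$$

For each $a$, only $|V|$ thresholds matter. This dynamic program computes $M(V)$ and a large tree of minimum span, so a retrieval takes polynomial time.

Runs with the same $p$, $j$, and starting round can be merged by adding their weights. There are then $O(|\mathcal H|\,n\ln(2n))$ runs. Finally, the minimizer $x$ of a run is the projection of the average of $w_i-g_i$ over its rounds. □

### B.2 Lower Bound on Every Tree

*Proof of Theorem 2.* Put $\pi=e^{-800\rho}$. We may assume $\pi(A)>0$. The construction visits only nodes of positive weight.

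**Step 1: Define a random leaf.** At an internal node $\nu$ of span $s_\nu$, call a child of larger weight *heavy* and the other *light*. Let $\theta_\nu\le1/2$ be the light child's share of the weight. Put $k_\nu=\lceil\log_2(1/\theta_\nu)\rceil$, with $k_\nu=\infty$ if $\theta_\nu=0$. Call $\nu$ *active* if

$$s_\nu\le1/12\qquad\text{and}\qquad k_\nu\le s_\nu/\delta .$$

Descend from the top of the tree. At an active node, enter the light child with probability $2^{-k_\nu}$ and the heavy child otherwise. At an inactive node, always enter the heavy child. Let $U$ be the final leaf and $P_\nu$ the probability of visiting $\nu$. Define

$$Z=\sum_{\nu\text{ active}}P_\nu k_\nu2^{-k_\nu}.$$

For active $\nu$, let $x_\nu$ and $y_\nu$ be the means of $U$ given entry into its heavy and light child, respectively. Let $z_\nu$ be the unit vector along $y_\nu-x_\nu$. Let $V_\nu$ be the mean of $\|U-x_\nu\|^2$ given entry into the heavy child.

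**Step 2: Realize the descent with losses.** For active $\nu$, let $n_\nu$ be the largest odd integer at most $1/(144s_\nu^2)$. Then

$$1/432\le n_\nu s_\nu^2\le1/144 .$$

At $\nu$, play blocks of $n_\nu$ rounds with fresh uniform signs $\xi_i$ and losses

$$\ell_i(w)=-\tfrac12\xi_i\langle z_\nu,w-x_\nu\rangle+\tfrac12\|w-x_\nu\|^2 .\tag{4}$$

Enter the heavy child as soon as a block has negative sign sum. After $k_\nu$ positive blocks, enter the light child. This produces the probabilities in Step 1. Inactive nodes use no rounds.

Spans along a path decrease by factors of at least eight and are at least $\delta$. The number of rounds used is therefore at most

$$\sum_\nu k_\nu n_\nu\le\frac1{144\delta^2}\sum_\nu\frac{\delta}{s_\nu}\le\frac n{126}\le\frac n3,$$

where the sums run over the active nodes visited. Fill the remaining rounds with the anchor

$$\ell_i(w)=\tfrac12\|w-U\|+\tfrac12\|w-U\|^2 .\tag{5}$$

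Since $D\le1/2$, all losses are $1$-Lipschitz and $1$-strongly convex. The losses (4) have total gradient of norm at most $n/3$ at $U$. The subdifferential of the summed anchors at $U$ contains $B(0,n/3)$. Thus $w^\star=U$.

**Step 3: Bound the regret.** The learner's expected loss is nonnegative in every round, because the current node is determined by past signs and $\xi_i$ is fresh. The anchors vanish at $U$. Hence $\mathbb E[r_n]$ is at least the expected sum of $-\ell_i(U)$ over the rounds of type (4).

Condition on visiting an active node $\nu$. Given the child entered, $U$ is independent of the signs used at $\nu$.

- Given the heavy child, the linear terms have mean zero. The number of blocks is a geometric variable of mean two conditioned to be at most $k_\nu$. The expected contribution is thus at least $-n_\nu V_\nu$.
- Given the light child, there are $k_\nu$ blocks, each with expected sign sum at least $\sqrt{n_\nu/2}$. Lemma 1(a) gives $\|y_\nu-x_\nu\|\ge5s_\nu/7$ and $\|U-x_\nu\|\le9s_\nu/7$.

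In the second case, the expected contribution is at least

$$k_\nu\Big(\frac5{14}s_\nu\sqrt{\frac{n_\nu}2}-\frac{81}{98}n_\nu s_\nu^2\Big)\ge k_\nu\Big(\frac{5}{14\sqrt{864}}-\frac{81}{98\cdot144}\Big)\ge0.006\,k_\nu .$$

Summing over nodes yields

$$\mathbb E[r_n]\ge0.006Z-\sum_{\nu\text{ active}}n_\nu P_\nu(1-2^{-k_\nu})V_\nu .\tag{6}$$

By the law of total variance,

$$P_\nu(1-2^{-k_\nu})V_\nu=\sum_\eta P_\eta2^{-k_\eta}(1-2^{-k_\eta})\|x_\eta-y_\eta\|^2\le\frac{81}{49}\sum_\eta P_\eta2^{-k_\eta}s_\eta^2,$$

where $\eta$ ranges over active nodes at or below the heavy child of $\nu$. For fixed $\eta$, the block lengths of its active strict ancestors sum to at most

$$\frac1{144s_\eta^2}\sum_{l\ge1}64^{-l}=\frac1{144\cdot63\,s_\eta^2}.$$

Exchanging sums bounds the subtracted term in (6) by $81Z/(49\cdot144\cdot63)\le0.001Z$. Thus $\mathbb E[r_n]\ge Z/200$.

The losses are generated independently of the learner. Applying attainability to each realization gives $Z\le200\,\mathbb E\rho(U)$.

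**Step 4: Compare with the weights.** The quantity $\ln(\pi(A)/\pi(U))$ is the sum of the logarithmic parent-to-child weight ratios along the descent. For $\theta=\theta_\nu>0$ and $k=k_\nu$,

$$2^{-k}\le\theta<2^{1-k},\qquad \ln\frac1{1-\theta}\le2\theta\ln2 .$$

An active node therefore contributes, in conditional expectation, at most $(k+4)2^{-k}\ln2\le4k2^{-k}$.

An inactive node contributes at most $\ln2$. Use this bound for the last internal node of the path and for a node of span above $1/12$. There is at most one of the latter, since $D\le1/2$. Every other inactive node has $\theta_\nu<2^{1-s_\nu/\delta}$, and their ratios $s_\nu/\delta$ are at least $8,64,\dots$ in order from the bottom. Together they contribute less than $0.02$. It follows that

$$\ln\pi(A)+800\,\mathbb E\rho(U)=\mathbb E\ln\frac{\pi(A)}{\pi(U)}\le2+4Z\le2+800\,\mathbb E\rho(U).$$

The expectation is finite because $\pi(U)>0$. Cancelling it proves the theorem. □

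### B.3 Adaptation to the Realized Distance

*Proof of Theorem 4.* Take $\pi\equiv1$. For $k=0,\dots,\lceil\log_2(2/\delta)\rceil$, start the construction of Section B.1 with $\sigma=2^k\delta$ and initial weight $2^{-k-1}$. Place all runs under one master. Inequality (2) still holds, and the initial weight adds $4(k+1)\ln2$ to the bound for index $k$.

Choose the least $k$ with $2^k\delta\ge\varepsilon$, and take $h\in\mathcal H$ nearest to $w^\star$. Then

$$r_n\le100+150\ln N_{2^k\delta}(\mathcal H)+13k\ln2+4\ln2 .$$

The tree number is nonincreasing in $\sigma$, and $2^k\le2(1+\varepsilon/\delta)$. Since $17\ln2<12$, the claim follows. □

### B.4 Minimax Regret of a Library

**Lemma 3 (Two candidates).** *Assume $D\le1/2$, and let $x,y\in\mathcal K$ be at distance $s>0$. Every learner has a task with $w^\star\in\{x,y\}$ and $\mathbb E[r_n]\ge\min\{1,s/\delta\}/200$.*

*Proof.* If $s>1/12$ or $n\le2$, choose $U$ uniformly from $\{x,y\}$ and play (5) in every round. By the triangle inequality, the first round costs at least $s/4$ in expectation. Later rounds have nonnegative regret, and this suffices.

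Otherwise, let $b$ be the largest odd integer at most $\min\{n/3,1/(144s^2)\}$. Play $b$ rounds of (4), centered at $x$ and directed toward $y$. Set $U=y$ if the sign sum is positive and $U=x$ otherwise. Finish with (5), so that $w^\star=U$ as before. With $t=s\sqrt b\le1/12$,

$$\mathbb E[r_n]\ge\frac t4\Big(\frac1{\sqrt2}-t\Big)\ge\frac t8,\qquad t\ge\min\Big\{\frac{s}{3\delta},\frac1{21}\Big\}.$$

In both cases, averaging gives a fixed sequence with the claimed regret. □

*Proof of Theorem 3.* Let $\Psi$ denote the bracket in the theorem, and put $q=\operatorname{diam}\mathcal H+\varepsilon$. If $q\ge\delta$, then $\Psi\ge\ln(3/2)$. If $q<\delta$, the tree number is one and $q/(2\delta)\le\Psi\le q/\delta$.

**Step 1: Upper bound.** For $q\ge\delta$, apply Theorem 1 with $\pi\equiv1$ and $\sigma=\max\{\delta,\varepsilon\}$. For $q<\delta$, OGD from any entry has regret at most $q\sqrt n\le2\Psi$.

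**Step 2: Lower bound.** Let $\mathcal H_\varepsilon=\{u\in\mathcal K:\operatorname{dist}(u,\mathcal H)\le\varepsilon\}$. Apply Theorem 2 to profiles that are constant on $\mathcal H_\varepsilon$ and infinite elsewhere. This gives

$$\ln N_\delta(\mathcal H_\varepsilon)\le2+800\,\mathfrak R^\star(\mathcal H,\varepsilon).$$

The left side is at least $\ln N_{\max\{\delta,\varepsilon\}}(\mathcal H)$.

Every entry is at least $D/2$ from some point of $\mathcal K$, so $\mathcal H_\varepsilon$ contains a segment of length $\varepsilon/2$. The numbers $\delta\sum_{l<k}b_l8^l$, with $b_l\in\{0,1\}$, form a $\delta$-tree of size $2^k$ and diameter $\delta(8^k-1)/7$. Placing the largest such tree on the segment gives

$$\ln N_\delta(\mathcal H_\varepsilon)\ge\tfrac13\ln(1+\varepsilon/\delta)-\ln2 .$$

Together these inequalities give $\Psi\le C(1+\mathfrak R^\star)$.

Finally, $\operatorname{diam}\mathcal H_\varepsilon\ge\max\{\operatorname{diam}\mathcal H,\varepsilon/2\}\ge q/3$. Lemma 3 yields $\mathfrak R^\star\ge c\min\{1,q/\delta\}$. This absorbs the additive constant when $q\ge\delta$ and proves the claim directly when $q<\delta$. □

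**Without curvature.** Delete the quadratic terms from (4) and (5), and take $b$ to be the largest odd integer at most $n/3$. For $n\le2$, use only anchors. The proof of Lemma 3 then gives regret $\Omega(s\sqrt n)$ for convex losses on any domain. Together with OGD, this gives the rate $\Theta(Lq\sqrt n)$ quoted in the introduction.

### B.5 Line-Like Subsets and the Kraft Characterization

*Proof of Proposition 1.* Take $\mathcal H=E$. We show that every ball $B(x,R)$ meeting $E$ satisfies

$$\sum_{u\in E\cap B(x,R)}\pi(u)^\gamma\le2\kappa m^\gamma,\qquad m=M(B(x,2R)).$$

Use strong induction over the finitely many possible values of $m$. Take $p,S_j,m_j$ from Lemma 2.

At most $\kappa$ points in the sum lie within $\lambda_0$ of $p$, since $\lambda_0/2000<\sigma$. Each has weight at most $m$.

The remaining points lie in the sets $S_j$. Each $S_j$ is covered by at most $\kappa$ balls $B(v,\lambda_j/200)$ with $v\in S_j$. Their doubles have $M$-value at most $m_j\le m/2$, so the induction hypothesis applies to them. The whole sum is at most

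$$\kappa m^\gamma+2\kappa^2\sum_{j\ge1}m_j^\gamma\le\kappa m^\gamma+2\kappa^2(m/2)^{\gamma-1}\cdot6m=2\kappa m^\gamma .$$

Apply this to a ball containing $E$. □

*Proof of Theorem 5.* Both parts are trivial if $\rho\equiv\infty$. For the first part, take $\mathcal H=\{\rho<\infty\}$ and $\pi=e^{-\rho}$. Trees are line-like, so $M_\delta(\pi)\le1$. Theorem 1 with $\sigma=\delta$ attains $100+150\rho$.

For the second part, discard the points of $E$ where $\rho$ is infinite and put $\pi=e^{-800\rho}$. Theorem 2 gives $M_\delta(\pi)\le e^2$. Proposition 1 with $\kappa=12000$ then gives

$$\sum_{u\in E}e^{-800\gamma\rho(u)}\le2\kappa e^{2\gamma}\le e^{800\gamma}.$$

The constant $C=800\gamma$ works in both parts. □

### B.6 Random Libraries

*Proof of Corollary 1.* The normalized radius is $R=1/4$. Two independent uniform points are within $tR$ of each other with probability at most $t^d$. By a union bound, for each fixed $k\in\{2,\dots,K\}$, the first $k$ points are $R(10k)^{-2/d}$-separated except with probability $1/200$. Apply this with $k=2$, with $k=K$, and with

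$$k_0=\min\big\{K,\lfloor(R/\delta)^{d/2}/10\rfloor\big\}$$

if $k_0\ge2$. All these events hold together with probability at least $0.98$.

The first event gives $\operatorname{diam}\mathcal H\ge R/400$. Since $\delta\le1$, Theorem 3 gives $\mathfrak R^\star(\mathcal H,0)\asymp1+\ln N_\delta(\mathcal H)$.

On the second event, every $\delta$-tree in $\mathcal H$ is a $\sigma$-tree for $\sigma=\max\{\delta,R(10K)^{-2/d}\}$. Lemma 1(b) gives the upper bound.

If $k_0<2$, then $R/\delta<400$. In that case $n$ is bounded, and the constant lower bound suffices. Otherwise, the third event gives $P_\delta(\mathcal H)\ge k_0$, where

$$\frac{\ln k_0}{d}\ge\min\Big\{\frac{\ln K}{d},\ \frac14\ln n-C\Big\}.$$

Inequality (1), together with $1+\ln N_\delta(\mathcal H)\ge1$, gives the lower bound. □
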